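\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\df}{def}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title[From Local Updates to Minimal Obstructions]{From Local Updates to Minimal Obstructions: Localization of the Decentralized Random Walk on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies the Decentralized Random Walk (DRW) of Aletti and Naldi, in which an agent normalizes the row and the column of each vertex that it visits, without assuming that the matrix can be balanced. The setting is a finite connected undirected graph without loops, with arbitrary symmetric weights. Almost surely, either the weights converge and become doubly stochastic on the set of vertices visited infinitely often, or this set consists exactly of an inclusion-minimal violator of Hall's condition and its neighbours. Every minimal violator captures the agent with positive probability. The final range therefore has Hall deficiency at most one, however large the deficiency of the graph. As applications, the agent ends on exactly $2k+1$ vertices of the complete bipartite graph $K_{k,n}$, $k<n$, and it visits only finitely many vertices of a uniformly weighted bond percolation cluster of $\mathbb Z^d$, for every $d\ge2$ and $p<1$.
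\end{abstract}

\maketitle

\section{Introduction}

A nonnegative square matrix can be brought arbitrarily close to a doubly stochastic one, by multiplying its rows and columns by positive numbers, exactly when it has \emph{support}, that is, a positive diagonal. Sinkhorn and Knopp proved that alternating normalization then converges \cite{SK}; see \cite{Idel} for the history and \cite{Wang} for recent rates. By Hall's theorem, the only obstacle is a \emph{Hall blocker}: a set $J$ of rows whose positive entries lie in fewer than $|J|$ columns. In a network such obstacles arise easily, since two leaves attached to the same vertex already form one. It is therefore natural to ask what a scaling procedure does when balance is impossible.

For the classical algorithm, \textbf{alternating minimization} gives the answer. Gietl and Reffel (2013) showed that the iterates approach a cycle of two matrices, and Aas (2014) found their block structure \cite{GR,Aas}. Baradat and Ventre related these limits to a relaxed Schr\"odinger problem \cite{BV}.

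\textbf{Matching theory} turns this failure into information. Linial, Samorodnitsky and Wigderson (2000) used the iteration to decide whether a perfect matching exists \cite{LSW}. Hayashi, Hirai and Sakabe proved that it also identifies a Hall blocker of \emph{maximum} violation \cite{HHS}.

\textbf{Local normalization}, one row or column at a time, was studied by Aletti and Naldi (2025) \cite{AN}. They introduced the Decentralized Random Walk (DRW): an agent normalizes the column and the row of its current vertex, and then moves according to that row. If the entries lying on positive diagonals form an irreducible matrix, the weights converge to a doubly stochastic matrix and all vertices are visited equally often \cite[Theorem~4.2]{AN}. Matrices without support, such as their example of the star, are not covered. Nor do the results on the classical algorithm apply, because the order of the updates now depends on the weights, and the agent may stop updating part of the graph.

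This feedback places the DRW among \textbf{reinforced random walks}. The vertex-reinforced walk on $\mathbb Z$ ends on five sites \cite{PV,Tarres}. On general graphs, Volkov (2001) and Bena\"im and Tarr\`es (2011) exhibited subgraphs that trap it with positive probability \cite{Volkov,BT}, and Cotar and Thacker (2017) proved almost sure localization under superlinear reinforcement \cite{CT}. In those models the weights are functions of the numbers of visits. The weights of the DRW depend on the order of the visits, and its updates need not become small.

\smallskip

The main result of this paper, Theorem~\ref{thm:main}, is an almost sure dichotomy for the DRW on every finite connected undirected graph without loops, with symmetric weights. Either the agent balances the set of vertices that it visits infinitely often, or that set is exactly an inclusion-\emph{minimal} Hall blocker together with its neighbours. Every minimal blocker occurs with positive probability. Thus the classical algorithm reveals a largest violation of Hall's condition, while an agent whose weights fail to converge singles out one minimal violation and abandons the rest of the graph.

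The proof has three parts. The first is an estimate for a walk in a changing electrical network, uniform over all scales of the weights, which shows that the agent keeps finding the mass that cannot be balanced. In the second, this mass drives the scaling factors of a minimal blocker to infinity, much as prices rise in the auction algorithm \cite{Bertsekas}, and the edges leading out fade away. The third part deals with sets that only look like blockers because some of their edges are temporarily very light. Such edges eventually reappear, and a finite descent shows that a true blocker is reached.

Symmetry cannot simply be dropped (Remark~\ref{rem:directed}). We do not determine which proper subsets of the graph can occur in the balanced alternative, nor the probabilities of the individual blockers.

The second section fixes the notation and describes how normalization moves the error. The third section states and proves the main theorem. The fourth section gives two applications: bipartite networks on which the agent finds a minimal blocker with probability one, and percolation clusters, on which it is trapped in a finite set.

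\section{Graphs, Hall blockers and normalization}

Throughout, $G=(V,E)$ is a finite connected undirected graph without loops, with $N=|V|\ge2$. The matrix $A$ is symmetric, with $A_{ij}>0$ if $ij\in E$ and $A_{ij}=0$ otherwise. Its smallest and largest positive entries are $\underline a$ and $\overline a$. For a vector $h$ we write $\osc h=\max h-\min h$. Paths may repeat vertices.

\begin{defn}
Let $\Gamma(J)$ be the set of vertices with a neighbour in $J\subseteq V$. The set $J$ is a \emph{Hall blocker} if $|\Gamma(J)|<|J|$, and a \emph{circuit} if it is a Hall blocker and no proper subset is. The \emph{deficiency} of $G$ is $\df(G)=\max_J(|J|-|\Gamma(J)|)$.

For $S\subseteq V$, $A_S$ is the principal submatrix on $S$. Its \emph{positive supported part} $A_S^+$ is obtained by setting to zero the entries that lie on no positive diagonal of $A_S$.
\end{defn}

By the K\"onig--Ore formula \cite{LP}, $N-\df(G)$ is the largest number of positive entries of $A$ in distinct rows and columns.

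\begin{lem}\label{lem:circuit}
Let $J$ be a circuit and $Q=\Gamma(J)$. Then $J\cap Q=\varnothing$, $|Q|=|J|-1$, and the edges between $J$ and $Q$ form a connected graph. For every $i\in J$ there is a matching of $J\setminus\{i\}$ onto $Q$, and every edge between $J$ and $Q$ lies in a matching of this kind.
\end{lem}
\begin{proof}
The neighbours of $J\setminus Q$ lie in $Q\setminus J$, so $J\setminus Q$ is a blocker and equals $J$. Hall's theorem applies to $J\setminus\{i\}$ and gives both the matching and the size of $Q$. If the graph were disconnected, one of its components would give a smaller blocker. For an edge $ij$ with $i\in J$, take a matching that omits $i$ and replace its edge at $j$ by $ij$.
\end{proof}

\subsection{Vertex normalization}
A \emph{potential} $u\in\mathbb R^V$ defines weights, sums and residuals by
\[
W_{ij}=A_{ij}e^{u(i)+u(j)},\qquad \pi(v)=\sum_jW_{vj},\qquad r(v)=\pi(v)-1,\qquad \rho=\sum_v|r(v)|.
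\]
To \emph{normalize} $v$ is to replace $u(v)$ by $u(v)-\log\pi(v)$. Since $W$ is symmetric and $W_{vv}=0$, this is the same as normalizing first column $v$ and then row $v$. Marking the new values with a prime, we have
\begin{gather}
r'(v)=0,\qquad r'(j)=r(j)-W'_{vj}\,r(v)\quad(j\ne v),\label{eq:push}\\
\rho-\rho'=\sum_{j\ne v}\big(|r(j)|+|r'(j)-r(j)|-|r'(j)|\big).\label{eq:rho}
\end{gather}
Every term in \eqref{eq:rho} is nonnegative, so $\rho$ never increases. This is the monotonicity in \cite[Proposition~2.2]{AN}. The usual objective function of matrix scaling satisfies
\begin{equation}\label{eq:Phi}
\Phi=\sum_vu(v)-\sum_{e\in E}W_e,\qquad \Phi'-\Phi=\pi(v)-1-\log\pi(v)\ge0.
\end{equation}

\begin{defn}[Decentralized Random Walk]
A \emph{state} is a pair $s=(u,v)$, with $v\in V$, whose weights are at most $\max(1,\overline a)$. From the state $s_t=(u_t,X_t)$, one \emph{step} normalizes $X_t$ and moves to $X_{t+1}=j$ with probability $W_{t+1}(X_t,j)=W_t(X_t,j)/\pi_t(X_t)$. The \emph{final range} $R$ is the set of vertices visited infinitely often.
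\end{defn}

With $u_0=0$ this is the rule of \cite{AN}, with time shifted by one and without the requirement of support. The bound on the weights is preserved by each step. Every finite path from $X_0$ has positive probability.

\begin{rem}\label{rem:cont}
Suppose that $W^n\to W^*$, and let $K$ be a component, with at least two vertices, of the graph of edges with $W^*_e>0$. Along a fixed path in $K$ we divide only finitely many times, by numbers with positive limits. Hence the probability of the path, the increments of the potential and the weights on $K$ converge to those of the DRW on $(K,W^*)$. The weights of all other edges meeting $K$ still tend to $0$.
\end{rem}

\subsection{Coherent weights}
\begin{defn}
On a connected bipartite graph with ordered classes $(J,Q)$, define the \emph{height} $h$ and the \emph{load} $m$ by
\[
h=u,\quad m=-r\quad\text{on }J,\qquad\qquad h=-u,\quad m=r\quad\text{on }Q.
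\]
The weights, or the heights, are \emph{coherent} if $|J|>|Q|$ and $m\ge0$.
\end{defn}

Thus $W_{ij}=A_{ij}e^{h(i)-h(j)}$ for $i\in J$, $j\in Q$. If $W(S,S')$ denotes the total weight between two sets, then every set $U$ of vertices satisfies
\begin{equation}\label{eq:load}
m(U)=|U\cap J|-|U\cap Q|+W(U\cap Q,U^c)-W(U\cap J,U^c).
\end{equation}
In particular the total load is $|J|-|Q|$. Coherent weights are at most $1$, because $\pi\le1$ on $J$. By \eqref{eq:push}, normalizing $v$ hands its load to its neighbours in proportion to the weights. So coherence is preserved, and $h(v)$ \emph{rises} by $|\log\pi(v)|$. This rise is at most $2m(v)$ when $m(v)\le1/2$.

\begin{lem}\label{lem:coherent}
Consider positive weights on a connected graph, with $r\not\equiv0$ and the agent at $v$. Either some path from $v$ strictly decreases $\rho$, or the graph is bipartite and the weights are coherent for one ordering of its classes.
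\end{lem}
\begin{proof}
Suppose that no path decreases $\rho$. By \eqref{eq:push} and \eqref{eq:rho}, a nonzero residual keeps its sign until its vertex is normalized, and that normalization leaves all the neighbours with nonzero residuals of the opposite sign. Normalizing a vertex with zero residual changes nothing, so we may assume $r(v)\ne0$. The residuals that the agent finds along any path are then nonzero and alternate in sign.

If $x_0,\dots,x_{2k}$ were an odd cycle, we could walk to $x_0$ and then around the cycle. Normalizing $x_0$ gives $x_1$ and $x_{2k}$ the same sign, but they are reached an odd number of steps apart. So the graph is bipartite. Following a shortest path to a vertex $z$ shows that $r(z)r(v)\ge0$ in the class of $v$ and $r(z)r(v)\le0$ in the other class. For one ordering we therefore have $m\ge0$, and $|J|-|Q|=\rho>0$.
\end{proof}

\section{Circuits of $G$ and their relation with the final range}

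We say that the walk \emph{localizes on the circuit} $J$ if $R=J\cup\Gamma(J)$ and, from some time on, every step joins $J$ and $\Gamma(J)$.

\begin{thm}\label{thm:main}
Let $G$ be a finite connected undirected graph without loops, and start the DRW at any vertex with symmetric weights $W_0=A$. Almost surely, exactly one of the following holds.
\begin{enumerate}
\item[(a)] The sequence $(W_t)_t$ converges. Its limit vanishes between $R$ and $V\setminus R$, and its restriction to $R$ is doubly stochastic with the zero pattern of $A_R^+$. If $A_R^+$ is irreducible, then $R=V$.
\item[(b)] The sequence $(W_t)_t$ does not converge, and the walk localizes on a circuit of $G$.
\end{enumerate}
For every circuit $J$ of $G$, the walk localizes on $J$ with positive probability.
\end{thm}

\begin{cor}
Almost surely, the subgraph induced by $R$ has deficiency at most one, and at least $\df(G)-1$ vertices are visited only finitely often.
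\end{cor}
\begin{proof}
The matrix $A_R$ has $|R|-1$ positive entries in distinct rows and columns. In case (a) this follows from Birkhoff's theorem. In case (b), use a matching from Lemma~\ref{lem:circuit} in both directions. Now apply the K\"onig--Ore formula to $A_R$ and to $A$.
\end{proof}

The proof of the theorem is prepared in three steps, which concern coherent weights, a circuit in isolation, and a circuit inside $G$. The letters $C,c$ denote positive constants that may depend on $G$ and $A$ but not on the state, unless we say otherwise.

\subsection{Finding the load}
In this subsection the DRW runs on a connected bipartite graph with at most $N$ vertices, from coherent weights. A vertex is \emph{heavy} if its load exceeds $1/(2N)$, and a step is heavy if it normalizes a heavy vertex. Since the total load is at least one, a heavy vertex always exists, and it stays heavy until it is normalized. It may, however, lie behind arbitrarily light edges.

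\begin{lem}\label{lem:wait}
Let $\tau$ be the first $t\ge0$ at which $X_t$ is heavy. There are a constant $\theta\in(0,\log2]$, depending only on $N$, and a random variable $S\ge0$ such that
\[
\EE e^{\theta S}\le2,\qquad \sum_v\big(h_\tau(v)-h_0(v)\big)\le S,\qquad \tau\le \frac{Se^S}{\min_eW_0(e)}.
\]
In particular, there are almost surely infinitely many heavy steps.
\end{lem}
\begin{proof}
Let $Z$ be the set of heavy vertices. For $v\notin Z$, let $\beta(v)\le1$ be the maximum, over paths from $v$ to $Z$, of the smallest weight on the path. Let $U$ be the set reached from $v$ through edges of weight greater than $\beta(v)$. It misses $Z$, so $0\le m(U)\le1/2$. By \eqref{eq:load}, $m(U)$ is within $N^2\beta(v)$ of an integer. Therefore
\begin{equation}\label{eq:beta}
m(v)\le m(U)\le N^2\beta(v).
\end{equation}
Put $S=2N^2\sum_{t<\tau}\beta_t(X_t)$. By \eqref{eq:beta}, $S$ bounds the total rise before $\tau$. Hence $\beta_t\ge e^{-S}\min_eW_0(e)$ for $t<\tau$, which gives the bound on $\tau$. It remains to estimate $S$.

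Fix $Z$ and regard the weights as conductances. Join each $v\notin Z$ to a new vertex $\dagger$ with conductance $\Lambda\beta(v)$, where $\Lambda=\Lambda(N)$ satisfies
\[
1+\Lambda b/2\ge(1+b)e^{4N^3b}\qquad(0\le b\le1).
\]
Let $g(v)$ be the probability that the ordinary random walk on this fixed network, started at $v$, reaches $Z$ before $\dagger$. We use three properties of $g$.

First, $\sum_jW_{vj}g(j)=(\pi(v)+\Lambda\beta(v))g(v)$ for $v\notin Z$.

Second, $g\ge e^{-\Lambda N^2}$. In the network without $\dagger$, the effective resistance from $x$ to $Z$ is at most $N/\beta(x)$. So the expected number of visits to $x$ before reaching $Z$ is at most $N\pi(x)/\beta(x)$ \cite[Chapter~2]{LyP}. Each visit is survived with probability at least $\exp(-\Lambda\beta(x)/\pi(x))$, and Jensen's inequality gives the claim.

Third, by the matrix-tree theorem \cite{Chaiken}, $g(v)$ is the total weight of the spanning forests rooted in $Z\cup\{\dagger\}$ that connect $v$ to $Z$, divided by the total weight of all spanning forests with these roots. Each forest has at most $N$ edges. If all weights change by factors in $[e^{-b},e^b]$, then so does $\beta$, and $g$ changes by a factor in $[e^{-2Nb},e^{2Nb}]$.

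Let $g_t$ be this function for the weights $W_t$. Suppose that the heavy set at time $t$ is $Z$ and that $X_t\notin Z$, and write $\beta=\beta_t(X_t)$. Then $\pi_t(X_t)\le2$, and by \eqref{eq:beta} the step changes the logarithm of each weight by at most $2N^2\beta$. Thus
\[
\EE\big[g_{t+1}(X_{t+1})\mid\mathcal F_t\big]\ge e^{-4N^3\beta}\Big(1+\frac{\Lambda\beta}{2}\Big)g_t(X_t)\ge g_t(X_t)+e^{-\Lambda N^2}\beta .
\]
Since $g\le1$, the expected sum of the $\beta_t(X_t)$, until the agent enters $Z$ or the heavy set changes, is at most $e^{\Lambda N^2}$. Before $\tau$ the heavy set can only grow. So $\EE S\le C_0:=2N^3e^{\Lambda N^2}$ from every coherent state. The terms of $S$ are at most $2N^2$, and the Markov property gives $\PP\big(S>k(2C_0+2N^2)\big)\le2^{-k}$. A small $\theta$ completes the proof.
\end{proof}

\begin{lem}\label{lem:tight}
For every $k$ there is $T$ such that, from every coherent state with $X_0$ heavy, at least $k$ of the first $T$ steps are heavy with probability at least $15/16$.
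\end{lem}
\begin{proof}
Otherwise, for each $n$ take a state for which $T=n$ fails, and let $W^n$ be its weights after the first normalization. Along a subsequence, $X_0=v$ is fixed and $W^n\to W^*$. In the limit, $v$ is joined by an edge of weight at least $1/N$ to a vertex of load at least $1/(2N^2)$. So the component $K$ of $v$ has nonnegative loads with positive sum, and $W^*$ is coherent on $K$. By Lemma~\ref{lem:wait}, there are finitely many paths in $K$, of a common length and of total probability greater than $15/16$, each with at least $k$ heavy steps. Heaviness is a strict inequality, so Remark~\ref{rem:cont} gives a contradiction for large $n$.
\end{proof}

\subsection{An isolated circuit}
\begin{defn}
A \emph{circuit subgraph} is a connected bipartite subgraph $H$ of $G$, with classes $(J,Q)$, that contains all edges of $G$ between $J$ and $Q$ and in which $J$ is a circuit. The \emph{isolated walk} is the DRW on $H$ alone.
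\end{defn}

The set $J$ need not be a circuit of $G$, since it may have further neighbours there. In the isolated walk, normalizing $v$ replaces $h(v)$ by
\[
F_v(h)=-\log\sum_{j\in Q}A_{vj}e^{-h(j)}\quad(v\in J),\qquad
F_v(h)=\log\sum_{i\in J}A_{vi}e^{h(i)}\quad(v\in Q).
\]
Each $F_v$ is nondecreasing in $h$ and commutes with the addition of constants. The total load is one.

\begin{lem}\label{lem:det}
Coherent heights exist on $H$. Starting from coherent heights, the following hold along every path of the isolated walk.
\begin{enumerate}
\item[(i)] One step raises $\max h$ by at most $C$, and a path with $k$ heavy steps raises $\min h$ by at least $ck-C$.
\item[(ii)] For every $T\ge1$ there is a constant $D_T$ such that, for $t\le T$,
\[
\osc h_t\le\max\big\{\osc h_0-(\min h_t-\min h_0),\,D_T\big\}+1 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
The average of all the matchings in Lemma~\ref{lem:circuit} is positive on every edge of $H$, with sums $1$ on $Q$ and at most $1$ on $J$. If two nonnegative matrices have the same zero pattern, the first can be scaled by positive diagonal matrices to the row and column sums of the second \cite{Menon}. This gives coherent heights.

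(i) The first claim follows from the formula for $F_v$. For the second, by \eqref{eq:Phi} it suffices to show $|\Phi-\min h|\le C$. If $M$ matches $J\setminus\{i\}$ onto $Q$, then
\[
\Phi-h(i)=\sum_{e\in M}\log(W_e/A_e)-\sum_eW_e .
\]
All weights are at most $1$, so $\Phi\le\min_Jh+C$ and $\min_Jh\le\min_Qh+C$. Conversely, the edges at a set $Q'\subseteq Q$ have total weight at least $|Q'|$. Those lighter than $N^{-2}$ contribute less than $1$, and each vertex of $J$ carries at most $1$. By Hall's theorem, some $M$ uses only edges of weight at least $N^{-2}$. For this $M$ we get $\Phi\ge h(i)-C\ge\min h-C$.

(ii) We first show that load is found only near the lowest height:
\begin{equation}\label{eq:low}
m(v)\le C\exp\big(-(h(v)-\min h)/N\big).
\end{equation}
Assume $h(v)>\min h$. Between these two values there is an open interval of length $\gamma\ge(h(v)-\min h)/N$ that contains no height. Let $U\ni v$ be the set of vertices above it. If $\underline ae^\gamma\le1$, then \eqref{eq:low} follows from $m\le1$. Otherwise no edge joins $U\cap J$ to $Q\setminus U$, since its weight would exceed $1$. As $U$ is not the whole vertex set, $U\cap J$ is then a proper subset of $J$, and minimality gives $|U\cap Q|\ge|U\cap J|$. By \eqref{eq:load}, $m(U)\le N^2\overline ae^{-\gamma}$, which proves \eqref{eq:low}.

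A step at $v$ with $m(v)\le1/(2T)$ raises $h(v)$ by at most $1/T$. After any other step, $v$ is joined by an edge with weight in $[1/N,1]$ to a vertex of load at least $1/(2TN)$. By \eqref{eq:low}, the new height of $v$ then exceeds the new minimum by at most a constant $D_T$. Since $\min h$ never decreases, $\max h_t\le\max\{\max h_0,\min h_t+D_T\}+1$ for $t\le T$.
\end{proof}

A \emph{sweep} is a path of $2N$ steps in $H$ that normalizes every vertex of $H$. One exists from every starting vertex.

\begin{rem}\label{rem:ref}
Fix coherent heights and a closed path of length less than $2N$ through all vertices of $H$, and repeat this path forever. We call the resulting heights the \emph{reference trajectory}. Each lap contains a heavy step, so $\min h$ rises by at least $ct-C$ in any $t$ steps. By Lemma~\ref{lem:det}(ii) with $T$ large, $\osc h$ stays bounded along it.
\end{rem}

\begin{prop}\label{prop:return}
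Let $L$ be a sufficiently large constant, and start the isolated walk from coherent heights with $\osc h_0\le L$. Let $\sigma$ be the first time at which $\min h\ge\max h_0+2$ and the last $2N$ steps form a sweep throughout which $\osc h\le L$. Then, for all integers $y\ge1$,
\[
\PP\big(\sigma\le e^{Cy},\ \max h_\sigma\le\min h_0+Cy^2\big)\ge1-Ce^{-cy}.
\]
\end{prop}
\begin{proof}
We use a drift argument of Foster--Lyapunov type \cite{MT}. By Lemmas~\ref{lem:tight} and~\ref{lem:det}(i), choose $T\ge2N$ such that $T$ steps from a heavy vertex raise $\min h$ by at least $\theta^{-1}\log16$ with probability at least $15/16$. First wait until the agent is at a heavy vertex. Then divide time into \emph{rounds}, each made of $T$ steps followed by a wait for the next heavy vertex. Let $U_j$ be the value of $e^{\theta\osc h}$ at the start of round $j$, and let $\EE_j$ be the expectation given the past at that time. Lemmas~\ref{lem:wait} and~\ref{lem:det}(ii) give $\EE U_0\le2e^{\theta L}$ and
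\[
\EE_jU_{j+1}\le2e^{\theta}\Big(\frac{U_j}{16}+\frac{U_j}{16}+e^{\theta D_T}\Big)\le\frac{U_j}{2}+C_1,\qquad C_1=4e^{\theta D_T}.
\]
In particular $\sup_j\EE U_j\le C$.

Take $L\ge\max\{\theta^{-1}\log(4C_1),D_T\}+1$. If $U_j\le4C_1$, then $\osc h\le L$ during the first $T$ steps of the round. The weights are then at least $\underline ae^{-L}$, so the round opens with a sweep with probability at least some $p>0$. Call the round \emph{successful} if $U_j\le4C_1$ and it opens with a sweep. With $D=6C_1/p$,
\[
\EE_j\big[(U_{j+1}+D)\mathbf 1_{\text{round $j$ unsuccessful}}\big]\le
\begin{cases}(1-p/2)D&\text{if }U_j\le4C_1,\\ \tfrac34U_j+D&\text{if }U_j>4C_1.\end{cases}
\]
Both bounds are at most $(1-c)(U_j+D)$. Each round has a heavy step, so $\min h\ge\max h_0+2$ after a fixed number $j_0$ of rounds. Hence $\sigma$ occurs in one of the first $j_0+y$ rounds, or earlier, with probability at least $1-Ce^{-cy}$.

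By Markov's inequality, outside a further event of probability $Cye^{-\theta y}$, each of these rounds starts with $\osc h\le y$, and each wait has $S\le y$. The initial wait and each round then last at most $e^{Cy}$ steps and raise $\max h$ by at most $Cy$. Summing over the rounds gives the claim.
\end{proof}

From now on $L$ is fixed, so large that Proposition~\ref{prop:return} holds and that $\osc h\le L$ along the reference trajectory.

\subsection{A circuit inside the graph}
We return to the DRW on $G$, and keep the notation $h=u$ on $J$ and $h=-u$ on $Q$.

\begin{defn}
An edge of $G$ that meets $H$ but does not belong to $H$ is \emph{stray}. It is \emph{rising} if it has an endpoint in $J$, and \emph{falling} if it has an endpoint in $Q$; no stray edge is both. Let $\eta$ be the largest weight of a stray edge ($0$ if there is none), and let
\[
\omega=\min\{\osc(h-h'):\ h'\text{ coherent on }H,\ \osc h'\le L\}.
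\]
A state is \emph{$\delta$-ready} if the agent is in $H$, $\eta<\delta$ and $\omega<\delta$.
\end{defn}

When $X_t\in H$, let $\xi_t$ be the total weight of the stray edges at $X_t$, divided by the total weight of the edges of $H$ at $X_t$. The new height of $v=X_t$ is
\begin{equation}\label{eq:true}
F_v(h_t)-\log(1+\xi_t)\quad\text{if }v\in J,\qquad F_v(h_t)+\log(1+\xi_t)\quad\text{if }v\in Q.
\end{equation}

\begin{lem}\label{lem:compare}
Follow the same path of $n$ steps in $H$ with the DRW on $G$ and with the isolated walk. Let $h_t$ and $h_t'$ be their heights, $\Delta_t=h_t-h_t'$ and $\Xi=\sum_{t<n}\xi_t$.
\begin{enumerate}
\item[(i)] $\|\Delta_n\|_\infty\le\|\Delta_0\|_\infty+\Xi$ and $\osc\Delta_n\le\osc\Delta_0+\Xi$.
\item[(ii)] The probability of the path on $G$ is at least $\exp(-n\osc\Delta_0-(n+1)\Xi)$ times its probability for the isolated walk.
\item[(iii)] If the path ends with a sweep throughout which $\osc h_t,\osc h'_t\le L'$, then $\osc\Delta_n\le\lambda\osc\Delta_0+2\Xi$, where $\lambda=\lambda(L')<1$.
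\end{enumerate}
\end{lem}
\begin{proof}
The gradient of $F_v$ is a probability vector on the neighbours of $v$ in $H$. By \eqref{eq:true} and the mean value theorem, a step replaces $\Delta(v)$ by a convex combination of the neighbouring values, up to an error of at most $\xi_t$. This gives (i). The ratio of the two transition probabilities at time $t$ is at least $e^{-\osc\Delta_t}/(1+\xi_t)$, which gives (ii).

In (iii), let $x_0,x_1,\dots$ be the sweep. During it, all coefficients of the convex combinations are at least some $b=b(L')>0$. The update at $x_0$ uses the value at $x_1$, and each later update uses the value just computed. Up to errors, every final value is therefore a convex combination of the values before the sweep, with coefficient at least $b^{2N}$ on $\Delta(x_1)$. So $\lambda=1-b^{2N}$ works.
\end{proof}

\begin{lem}\label{lem:stage}
There are $\varepsilon_0>0$ and $\lambda\in[e^{-1/2},1)$ with the following property. Let the agent be in $H$, with $\eta,\omega\le\varepsilon$ for some $\varepsilon\in(0,\varepsilon_0]$. With probability at least $1-f(\varepsilon)$, where
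\[
f(\varepsilon)=C\exp\big(-c\sqrt{\log(1/\varepsilon)}\big),
\]
the walk completes a \emph{stage} at a bounded stopping time. A stage is a path in $H$ that visits every vertex of $H$, raises each height by an amount between $1$ and $\frac18\log(1/\varepsilon)$, and ends with $\omega_{\mathrm{new}}\le\lambda\omega+\sqrt\eta$.
\end{lem}
\begin{proof}
Take $h'_0$ attaining $\omega$, and shift it so that $\|\Delta_0\|_\infty\le\omega$. Consider the paths, stopped at $\sigma$, on which the isolated walk from $h_0'$ satisfies the event of Proposition~\ref{prop:return}. As long as $\|\Delta_t\|_\infty\le1/2$, all the heights $h_t$ stay in a fixed interval of length $Cy^2+1$, and so $\xi_t\le\eta e^{C'y^2}$.

Choose $y=\lfloor c'\sqrt{\log(1/\varepsilon)}\rfloor$, with $c'$ and then $\varepsilon_0$ so small that $y\ge1$, $e^{Cy+C'y^2}\le\varepsilon^{-1/8}$ and $Cy^2+1\le\frac18\log(1/\varepsilon)$. Induction on $t$ with Lemma~\ref{lem:compare}(i) gives
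\[
\Xi\le\eta\varepsilon^{-1/8}\le\eta^{7/8},\qquad\|\Delta_t\|_\infty\le2\varepsilon^{7/8}\le1/2\qquad(t\le\sigma).
\]
The isolated heights rise by at least $2$, so the true heights rise as claimed. Lemma~\ref{lem:compare}(iii), with $L'=L+1$, gives $\omega_{\mathrm{new}}\le\lambda\omega+2\eta^{7/8}\le\lambda\omega+\sqrt\eta$, and we may enlarge $\lambda$. By Lemma~\ref{lem:compare}(ii), these paths have total probability at least $(1-3\varepsilon^{3/4})(1-Ce^{-cy})$.
\end{proof}

\begin{prop}\label{prop:climb}
There is $\delta>0$ such that, from every $\delta$-ready state, the following has probability at least $1/2$.
\begin{enumerate}
\item[(i)] If there is no rising edge, the walk uses only edges of $H$ and visits each vertex of $H$ infinitely often.
\item[(ii)] Otherwise the walk reaches, using only edges of $H$, a state in which no height is below its initial value, $\osc h\le L+1$, some rising edge has weight at least $\delta$, and $\sum_Qr-\sum_Jr\ge1/2$.
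\end{enumerate}
\end{prop}
\begin{proof}
Let $\alpha_k$ be the largest weight of a rising edge after $k$ stages ($0$ if there is none). As long as $\alpha_k<\delta$, attempt a further stage with
\[
\varepsilon_k=2\sqrt{\alpha_k}+(k+1)\lambda^{k-1}\sqrt\delta ,
\]
which is at most $\varepsilon_0$ when $\delta$ is small. A stage multiplies the rising weights, and divides the falling weights, by at least $e$. Hence, inductively, $\eta_k\le\max(\alpha_k,\delta e^{-k})$ and
\[
\omega_k\le\lambda^k\delta+\sum_{j<k}\lambda^{k-1-j}\big(\sqrt{\alpha_j}+\sqrt\delta\,e^{-j/2}\big)\le\varepsilon_k .
\]
So Lemma~\ref{lem:stage} applies at every attempt. The probability that some attempt fails is at most the expected sum of $f(\varepsilon_k)$ over the attempts made. At these attempts the $\alpha_k$ are all zero, or grow geometrically and stay below $\delta$. On every trajectory the sum is therefore at most
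\[
\sum_{j\ge0}f\big(4\sqrt\delta\,e^{-j/2}\big)+\sum_{k\ge0}f\big(2(k+1)\lambda^{k-1}\sqrt\delta\big),
\]
which is less than $1/2$ for small $\delta$.

Suppose that no attempt fails. Without rising edges the stages continue forever, which gives (i). Otherwise they stop at some $k\ge1$, with
\[
\delta\le\alpha_k\le\alpha_{k-1}\varepsilon_{k-1}^{-1/4}\le\alpha_{k-1}^{3/4}\le\delta^{3/4}.
\]
For small $\delta$ we then have $\omega_k\le1$, so $\osc h\le L+1$. The edges of $H$ cancel in $\sum_Qr-\sum_Jr$, which is thus at least $1-N^2\delta^{3/4}\ge1/2$.
\end{proof}

\begin{lem}\label{lem:entry}
Let $K$ be a connected subgraph of $G$ that contains $H$ and no rising edge. For the DRW on $K$, from any state and for any $\delta>0$, some path leads to a $\delta$-ready state.
\end{lem}
\begin{proof}
Here the constants may depend on the state. Walk to the starting vertex of the reference trajectory $h'_t$ and then follow its path. Shift $h'$ so that $h_0'\le h_0$. Since $\xi_t=0$ at vertices of $J$, \eqref{eq:true} and monotonicity give $h_t\ge h'_t\ge ct-C$. The potentials outside $J$ are thus bounded above, while those on $J$ are at least $ct-C$ and those on $Q$ at most $C-ct$. Hence $\eta_t\to0$ and $\xi_t\le Ce^{-ct}$. By Lemma~\ref{lem:compare}(i), $\Delta_t$ is bounded. Any $2N$ consecutive steps form a sweep, so Lemma~\ref{lem:compare}(iii) gives $\osc\Delta_{t+2N}\le\lambda'\osc\Delta_t+Ce^{-ct}$ with $\lambda'<1$. Therefore $\omega_t\to0$.
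\end{proof}

\subsection{Characterization of the final range}
Let $\mathcal L$ be the event that the walk localizes on some circuit of $G$, and let $\rho_\infty=\lim_t\rho_t$. For a state $s$, put
\[
q(s)=\PP_s(\mathcal L)+\EE_s[\rho_0-\rho_\infty].
\]
Since $\mathcal L$ is invariant under time shifts and $\rho$ never increases, every stopping time $\tau$ satisfies
\begin{equation}\label{eq:super}
q(s)\ge\EE_s\big[q(s_\tau);\,\tau<\infty\big].
\end{equation}
Call a sequence of states $s_n=(u_n,v)$ \emph{exceptional} if $q(s_n)\to0$, the weights converge to some $W^*$, and the component $K$ of $v$ in the graph $\{e:W^*_e>0\}$ has at least two vertices and a nonzero limiting residual.

\begin{prop}\label{prop:descent}
There is no exceptional sequence.
\end{prop}
\begin{proof}
Consider an exceptional sequence. No path from $v$ can decrease $\rho$ in $(K,W^*)$, for Remark~\ref{rem:cont} would then bound $q(s_n)$ from below. By Lemma~\ref{lem:coherent}, $W^*$ is coherent on $K$, with ordered classes $(P_1,P_2)$. Let $\ell_n$ be the value of $u_n$ at a fixed vertex of $P_1$. Then $u_n-\ell_n$ converges on $P_1$ and $u_n+\ell_n$ converges on $P_2$, and the limits form a potential for $W^*$ on $K$. Pass to a subsequence on which $u_n(z)+\ell_n$ has a limit in $[-\infty,\infty]$ for every $z\in V$, and put
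\[
\mathcal Z=\{z\in V:\ u_n(z)+\ell_n\to-\infty\}.
\]
Among all such sequences, choose one with $|\mathcal Z|$ minimal.

The set $P_1$ is a blocker of $K$, so it contains a circuit $J$ of $K$. Let $Q\subseteq P_2$ be its neighbourhood in $K$. Every edge of $G$ between $J$ and $Q$ has a positive limiting weight. So these edges form a circuit subgraph $H\subseteq K$, and $K$ contains no rising edge. Take $\delta$ from Proposition~\ref{prop:climb} and a path from Lemma~\ref{lem:entry} for $(K,W^*)$. By Remark~\ref{rem:cont}, for large $n$ this path leads from $s_n$ to a $\delta$-ready state of $G$, has probability bounded below, and changes the potentials by $O(1)$.

If $G$ has no rising edge, then $J$ is a circuit of $G$, and Proposition~\ref{prop:climb}(i) contradicts $q(s_n)\to0$.

Otherwise, the walk reaches a state described in Proposition~\ref{prop:climb}(ii) with probability bounded below. By \eqref{eq:super}, we can select such states $s'_n$ with $q(s_n')\to0$. Pass to a subsequence on which the position is fixed, the weights converge, and the same rising edge $iz_0$, with $i\in J$, has weight at least $\delta$. Since $\osc h\le L+1$, the new limiting component contains $H$. Since $\sum_Qr-\sum_Jr\ge1/2$, the sequence $(s_n')$ is exceptional, and $J$ lies in the first class of its coherent limit. So we may take $\ell'_n=u_n'(i)\ge\ell_n-O(1)$, and define $\mathcal Z'$ along a further subsequence.

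For $z\notin Q$ we have $u'_n(z)\ge u_n(z)-O(1)$, while for $z\in Q$ the sum $u_n'(z)+\ell'_n$ is bounded. Hence $\mathcal Z'\subseteq\mathcal Z$. The edge $iz_0$ is not in $K$, so its weight in $s_n$ tends to $0$, which means $z_0\in\mathcal Z$. Its weight in $s'_n$ is at least $\delta$, so $z_0\notin\mathcal Z'$. This contradicts minimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $J$ is a circuit of $G$, the edges between $J$ and $\Gamma(J)$ form a circuit subgraph with no rising edge. Lemma~\ref{lem:entry}, with $K=G$, and Proposition~\ref{prop:climb}(i) then prove the last assertion. For the dichotomy we distinguish two cases.

\smallskip
\emph{Case 1: $r_t(X_t)$ does not tend to $0$.} Since $\sum_e|W_{t+1}(e)-W_t(e)|=|r_t(X_t)|$, the weights do not converge. By L\'evy's martingale convergence theorem, almost surely
\[
q(s_t)=\PP(\mathcal L\mid\mathcal F_t)+\rho_t-\EE[\rho_\infty\mid\mathcal F_t]\longrightarrow\mathbf 1_{\mathcal L}.
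\]
Suppose that this limit is $0$. Choose $b>0$, an edge $vj$ and times $t_n\to\infty$ such that $X_{t_n}=v$, $|r_{t_n}(v)|\ge b$, $W_{t_n+1}(v,j)\ge1/N$, and $W_{t_n+1}$ converges. As $\rho_t$ converges, \eqref{eq:push} and \eqref{eq:rho} give $|r_{t_n+1}(j)|\ge b/N-o(1)$. Normalizing $v$ twice is the same as normalizing it once, so $q(u_{t_n+1},v)\le q(s_{t_n})\to0$. The states $(u_{t_n+1},v)$ are then exceptional, contrary to Proposition~\ref{prop:descent}. So (b) holds almost surely in this case.

\smallskip
\emph{Case 2: $r_t(X_t)\to0$.} We begin as in the proof of \cite[Theorem~3.4]{AN}. For $v\in R$, let $t'\ge t$ be the time of the next visit to $v$. By \eqref{eq:rho},
\[
|r_t(v)|\le|r_{t'}(v)|+\rho_t-\rho_{t'}\longrightarrow0.
\]
An edge $vz$ with $v\in R$ and $z\notin R$ is crossed finitely often. By the conditional Borel--Cantelli lemma, its weight tends to $0$ along the visits to $v$, and eventually it does not change between them. The edges outside $R$ have eventually constant weights. So every limit point $B$ of the weights on $R$ is doubly stochastic.

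Let $B'$ be any symmetric doubly stochastic matrix supported on the edges inside $R$. The potentials cancel in
\[
\sum_{e\subseteq R}(B_e-B'_e)\log W_t(e),
\]
so this sum does not depend on $t$. Letting $W_t\to B$ shows that $B'_e>0$ implies $B_e>0$. Taking for $B'$ the symmetrizations of the positive diagonals, and using Birkhoff's theorem for the reverse inclusion, we see that $B$ has the zero pattern of $A_R^+$. If $B'$ is a second limit point, the same sum gives $\sum_e(B_e-B'_e)(\log B_e-\log B'_e)=0$ over the common support, so $B=B'$. Thus $(W_t)_t$ converges.

Finally, suppose that the graph $H$ of positive entries of $B$ is connected, but that some edge $vz$ has $v\in R$ and $z\notin R$. In this paragraph the constants are random. Since $W_t(v,z)\to0$, we have $u_t(v)\to-\infty$, while $u_t(i)+u_t(j)$ converges on each edge of $H$. So $H$ is bipartite, with classes $J$ and $Q\ni v$, and it contains all edges of $G$ between them. Moreover $h_t(v)\to\infty$, and $h_t-h_t(v)$ converges to a vector $h^*$ with $F_x(h^*)=h^*(x)$ for all $x\in R$. The weights are bounded, so no stray edge meets $J$, and $\xi_t\le Ce^{-h_t(v)}$ for large $t$.

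For large $t$, the conditional probability of crossing $vz$ within the next $N$ steps is at least $ce^{-h_t(v)}$. The conditional Borel--Cantelli lemma, applied along each residue class modulo $N$, gives $\sum_te^{-h_t(v)}<\infty$. So the $\xi_t$ are summable. The proof of Lemma~\ref{lem:compare}(i) holds for any bipartite $H$ and any order of updates. It shows that $h_t-h^*$ is bounded, contradicting $h_t(v)\to\infty$. Hence (a) holds almost surely in this case.
\end{proof}

\begin{rem}\label{rem:directed}
On directed graphs the final range can have any deficiency. Take a directed ring of $k\ge2$ hubs, and join each hub to the next by two disjoint directed paths of length two. If an arc leaving a hub has probability $x$ and is not chosen, its probability at the next visit is $x/(1+x)$. After $n$ refusals it is $1/(n+1/x)$, which is not summable. So every vertex is visited infinitely often, although the $2k$ middle vertices have only $k$ out-neighbours.
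\end{rem}

\section{Applications}

The first application gives networks on which alternative (a) is impossible, so that the agent certifies the absence of support with probability one. The second shows that an arbitrarily small density of missing edges stops the exploration of a lattice.

\subsection{Finding a minimal Hall blocker}
\begin{thm}
The DRW localizes on a circuit almost surely in each of the following cases.
\begin{enumerate}
\item[(i)] $G$ is bipartite and the initial weights are coherent.
\item[(ii)] $G=K_{k,n}$ with $k<n$, with arbitrary positive symmetric weights. Here $R$ consists of the $k$ vertices of the smaller class and exactly $k+1$ vertices of the larger one.
\end{enumerate}
\end{thm}
\begin{proof}
In case (i), Lemma~\ref{lem:wait} gives infinitely many heavy steps, so $(W_t)_t$ does not converge. In case (ii), under alternative (a) the set $R$ would meet the two classes equally. Then $A_R^+=A_R$ would be irreducible, which forces $R=V$ and $k=n$. So (b) holds, and the circuits of $K_{k,n}$ are the subsets of size $k+1$ of the larger class.
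\end{proof}

For example, (i) applies with constant weights $1/k$ whenever the degrees are at most $k$ on the strictly larger class and at least $k$ on the other. By (ii), on a star with at least two leaves the agent ends on the centre and exactly two leaves.

\subsection{Decentralized Random Walks on percolation clusters}
The rule of the DRW makes sense on every locally finite graph. On $\mathbb Z^d$ with weights $1/(2d)$, all vertices are already normalized, and the DRW is the simple random walk.

\begin{thm}
Let $d\ge2$, $0<p<1$ and $w>0$. Keep each edge of $\mathbb Z^d$ independently with probability $p$, give it weight $w$, and start the DRW at the origin (where it stays if the origin is isolated). There are $C,c>0$, depending on $d,p,w$, such that, averaging over the environment and the walk,
\[
\PP\Big(\sup_t\|X_t\|_\infty\ge n\Big)\le Ce^{-cn}.
\]
In particular, the walk almost surely visits finitely many vertices, even when the cluster of the origin is infinite.
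\end{thm}
\begin{proof}
Write $y=e^u$ and $\overline y=\max(1,1/w)$. A neighbour of a vertex that has never been normalized has $y\le\overline y$: either it has not been normalized itself, or their common edge has weight $wy\le1$.

Let $x$ be the first vertex of norm $n\ge1$ that the walk reaches. Its past depends only on edges with an endpoint of norm less than $n$. Choose a lattice neighbour $z$ of $x$ with norm $n+1$, and a coordinate vector $e'$ orthogonal to $z-x$. With conditional probability at least $p^3(1-p)^{4d}$, the edge $xz$ is present and the two vertices $z\pm e'$ are leaves attached to $z$. The walk then moves to $z$ with probability at least $1/(2d\overline y)$.

Let $y_1,y_2$ be the factors of the two leaves, initially $1$, and let $b\le2d\overline y$ be the sum of the factors of the other neighbours of $z$. Put $Y=y_1+y_2+b$. From $z$, the agent exits with probability $b/Y$. With probability $y_i/Y$ it visits leaf $i$ and returns, with $y_i$ replaced by $Y$. Let $\psi=b/y_1+b/y_2$, and set $\psi=0$ after an exit. The expected decrease of $\psi$ at a visit to $z$ is at least
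\[
\sum_{i=1,2}\frac{y_i}{Y}\Big(\frac b{y_i}-\frac bY\Big)\ge\frac bY .
\]
So the probability of ever exiting is at most the current value of $\psi$. With probability bounded below, the agent first visits the leaves in the order $1,2,1,2$. Then $y_1=5+4b$ and $y_2=8+7b$, so $\psi<1/2$.

Hence a walk that has reached norm $n$ never reaches norm $n+2$, with a conditional probability bounded below uniformly in $n$. Iterating gives the claim.
\end{proof}

\end{document}
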